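# A Short Proof of the Optimal Rate for Stochastic Three-Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Zhao, Haskell and Tan for their stochastic primal-dual method. A pathwise inequality isolates the noise in one linear term. A single scalar sequence then controls this term, both in expectation and with high probability. The proof needs no auxiliary projected iteration, no concentration inequality for squared noise, and no union bound, and it holds under a weaker tail assumption. We also show that the published high-probability bound omits a term and is false for large values of a stepsize constant. We prove it as printed in a range that contains the recommended constant, and for every constant once the term is restored.

## 1 INTRODUCTION

This paper concerns the convex program

$$\min_{x\in\mathbb R^d}\ f(x)+g(x)+h(Ax). \tag{1}$$

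Here $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient, $g$ and $h$ are closed proper convex functions, and $A:\mathbb R^d\to\mathbb R^m$ is linear with norm $B>0$. The functions $g$ and $h$ are accessed through their proximal operators. The function $f$ is accessed through unbiased gradient estimates of variance at most $\sigma^2$.

Zhao, Haskell and Tan [1] designed a method for (1) whose error after $K$ iterations is $O(L/K^2+B/K+\sigma/\sqrt K)$, with parameters that do not depend on $K$. This rate matches the lower bound in [2]. Our aim is a simpler proof of their theorem, for the same algorithm, parameters and error measure.

### 1.1 Saddle-Point Form

Let $h^*$ be the conjugate of $h$, and write $\mathcal X=\operatorname{dom}g$ and $\mathcal Y=\operatorname{dom}h^*$. We assume throughout that these sets have finite diameters $D$ and $D_*$. The saddle function of (1) and its primal-dual gap are

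$$S(x,y)=f(x)+g(x)+\langle Ax,y\rangle-h^*(y), \tag{2}$$

$$G(\bar x,\bar y)=\sup_{x\in\mathcal X,\ y\in\mathcal Y}\big[S(\bar x,y)-S(x,\bar y)\big]. \tag{3}$$

The supremum is the main obstacle in the stochastic analysis. The worst comparison point $x$ depends on the whole run, so its inner products with the noise need not have mean zero.

### 1.2 Related Works

The closest proofs are those of [1] and of Chen, Lan and Ouyang [2], who treat the case where $g$ is an indicator function. They handle the supremum with a device from [3]: a second projected iteration, driven by the noise alone. This leaves a martingale and a sum of squared noise norms, each of which needs a tail bound. To obtain deviations of order $\sqrt{\log(1/\delta)}$, the authors of [1] strengthen the usual light-tail assumption. Zhao [4] extends the method to non-bilinear couplings and Bregman distances.

For exact gradients, Driggs et al. [5] analyze the same iteration over a wide range of parameters. Recent Lyapunov analyses of related methods treat quadratic $g$ [6], or linear convergence under strong convexity [7]. These deterministic results do not address the noise under the supremum in (3).

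Our tools are known individually:

- The deterministic estimates condense those of [2, 8, 9]. Treating the comparison point as one more iterate is a convention borrowed from online learning.
- Comparing a noisy proximal step with the exact one appears in [10, 11].
- Bounding a supremum by the norm of the accumulated noise is used for variational inequalities, e.g., in [12].
- Lemma 2 is a variant of [13, Lemma 2].
- Studying a vector martingale through a smooth function of its norm is classical; see [14].

Our contribution is to combine them so that squared noise norms never enter the pathwise bound.

### 1.3 Target Bounds and a Correction

Let $G_K$ denote the gap after $K$ iterations, and let $\rho,\rho'>0$ be the free constants of the method. Put

$$C_K=\frac{8LD^2}{K(K+3)}+\frac{4B}{K}\Big(\rho'D^2+\frac{D_*^2}{4\rho'}\Big). \tag{4}$$

Theorem 1 of [1] states that

$$\mathbb E\,G_K\le C_K+\frac{4\sigma}{\sqrt{K+3}}\Big(\rho D^2+\frac2\rho\Big), \tag{5}$$

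and that, under a tail assumption, $G_K\le H_K(\delta)$ with probability at least $1-\delta$, where

$$H_K(\delta)=C_K+\frac{16\sigma}{\sqrt{K+3}}\Big(D+\frac2\rho\Big)\sqrt{\log(2/\delta)}. \tag{6}$$

The second statement cannot hold for every $\rho$. As $\rho\to\infty$, the primal iterates stop moving, while $H_K(\delta)$ decreases. A term of order $\rho\sigma D^2/\sqrt K$ is missing. It is present in (5) and in the general bound [1, Eq. (23)], so the omission appears to be a slip in substituting the parameters. It does not affect the optimality of the rate.

### 1.4 Main Contributions

First, we derive both parts of the theorem from one scalar sequence. We use only basic facts about convex functions and proximal operators, together with the inequalities of Jensen and Markov.

Second, the proof shows that the strengthened tail assumption of [1] is unnecessary.

Third, we give a counterexample to (6), restore the missing term, and identify a range of $\rho$ in which (6) is valid as printed.

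**Notations.** Norms are Euclidean. A sum without limits runs over $k=0,\dots,K-1$. We write $\operatorname{prox}_{tg}(u)=\arg\min_x\{g(x)+\|x-u\|^2/(2t)\}$. Sections labeled "S" follow the references.

## 2 ALGORITHM

**Algorithm 1** (from [1]). Choose $x^0\in\mathcal X$ and $y^0\in\mathcal Y$, and set $\bar x^0=z^0=x^0$ and $\bar y^0=y^0$. For $k=0,1,\dots$, compute

$$\tilde x^k=\beta_k^{-1}x^k+(1-\beta_k^{-1})\bar x^k, \tag{7}$$

draw an estimate $v^k$ of $\nabla f(\tilde x^k)$, and update

$$y^{k+1}=\operatorname{prox}_{\alpha_kh^*}(y^k+\alpha_kAz^k), \tag{8}$$

$$x^{k+1}=\operatorname{prox}_{\tau_kg}\big(x^k-\tau_k(A^Ty^{k+1}+v^k)\big), \tag{9}$$

$$z^{k+1}=x^{k+1}+\theta_{k+1}(x^{k+1}-x^k), \tag{10}$$

$$(\bar x^{k+1},\bar y^{k+1})=\beta_k^{-1}(x^{k+1},y^{k+1})+(1-\beta_k^{-1})(\bar x^k,\bar y^k). \tag{11}$$

The error is $G_K=G(\bar x^K,\bar y^K)$. The parameters chosen in [1] are

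$$\theta_k=\frac{k+1}{k+2},\quad \beta_k=\frac{(k+1)(k+4)}{2(k+2)},\quad \alpha_k=\frac{\rho'}B,\quad \frac1{\tau_k}=\frac{4L}{k+2}+2\rho'B+\rho\sigma\sqrt{k+2}. \tag{12}$$

## 3 CONVERGENCE ANALYSIS

**Preliminaries.** Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$, and put $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The points $x^k$, $\tilde x^k$ and $y^{k+1}$ are $\mathcal F_k$-measurable. The noise is $\varepsilon^k=v^k-\nabla f(\tilde x^k)$.

**Assumption 1.** *We refer to the following conditions, each understood almost surely for all $k\ge0$.*

- (A1) $\mathbb E_k\,\varepsilon^k=0$.
- (A2) $\mathbb E_k\|\varepsilon^k\|^2\le\sigma^2$.
- (A3′) $\mathbb E_k\exp(\|\varepsilon^k\|^2/\sigma^2)\le e^2$.

*When $\sigma=0$, condition (A3′) means $\varepsilon^k=0$.*

**Remark 1.** Assumption (A3) of [1] requires $\mathbb E_k\exp(\varsigma\|\varepsilon^k\|^2/\sigma^2)\le\exp(\varsigma^2+\varsigma)$ for all real $\varsigma$. It gives (A3′) at $\varsigma=1$, and it gives (A2) by Jensen's inequality as $\varsigma\downarrow0$. Our hypotheses are therefore weaker. For example, Gaussian noise satisfies them for a suitable $\sigma$, but violates (A3).

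**Main Results.** We begin with general positive deterministic parameters such that $\beta_0=1$ and

$$\beta_k=1+\theta_k\beta_{k-1}\qquad(k\ge1), \tag{13}$$

$$\theta_k\le\min\{\tau_{k-1}/\tau_k,\ \alpha_{k-1}/\alpha_k\}\qquad(k\ge1), \tag{14}$$

$$B^2\alpha_k+L/\beta_k\le(1-\zeta)/\tau_k\qquad(k\ge0), \tag{15}$$

for some $\zeta\in[0,1)$. These are conditions (19)–(21) of [1], except that we allow $\zeta=0$.

Define $w_k=\prod_{i=0}^k\theta_i^{-1}$ and $W_k=\sum_{i<k}w_i$. By induction, (13) says that $W_{k+1}=\beta_kw_k$. Condition (14) says that $w_k/\tau_k$ and $w_k/\alpha_k$ are nondecreasing. For fixed $K\ge1$, let $s=(\sum w_k^2)^{1/2}$ and

$$R_K=\frac1{2\beta_{K-1}}\Big(\frac{D^2}{\tau_{K-1}}+\frac{D_*^2}{\alpha_{K-1}}\Big)+\frac1{W_K}\Big(\frac32\sigma Ds+\sigma^2\sum w_k\tau_k\Big). \tag{16}$$

**Proposition 1.** *For such parameters, (A1) and (A2) imply $\mathbb E\,G_K\le R_K$. If (A3′) also holds, then for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

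$$G_K\le R_K+\frac{4\sigma Ds}{W_K}\sqrt{2\log(1/\delta)}. \tag{17}$$

Substituting (12) gives the main theorem.

**Theorem 1.** *For all $\rho,\rho'>0$, the parameters (12) satisfy (13)–(15) with $\zeta=1/2$. Use these parameters, assume (A1) and (A2), and let $K\ge1$ and $\delta\in(0,1)$.*

*(a) The bound (5) holds.*

*(b) Under (A3′), with probability at least $1-\delta$,*

$$G_K\le H_K(\delta)+\frac{\sqrt2\,\rho\sigma D^2}{\sqrt{K+3}}. \tag{18}$$

*(c) Under (A3′), if $\rho D\le3\sqrt{\log(2/\delta)}$, then $G_K\le H_K(\delta)$ with probability at least $1-\delta$.*

**Remark 2.** Since $3\sqrt{\log2}>2$, part (c) covers the choice $\rho=2/D$ recommended in [1, Remark 9], for every $\delta$. The tuned bounds (26) and (27) of [1] thus follow exactly as printed.

Some restriction on $\rho$ in part (c) is necessary.

**Proposition 2.** *There is an instance satisfying all hypotheses of [1, Theorem 1], including (A3), and a choice of $\rho,\rho',K$, for which $G_K>H_K(1/2)$ with probability one.*

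Sections S-1 and S-2 prove Proposition 1, and Section S-3 deduces Theorem 1. The counterexample in Section S-4 is independent of these proofs.

## 4 CONNECTION TO THE ORIGINAL PROOF

The quantity to be controlled is

$$N=\sup_{x\in\mathcal X}\sum w_k\langle\varepsilon^k,x-x^{k+1}\rangle. \tag{19}$$

Neither the maximizing $x$ nor $x^{k+1}$ is known before $\varepsilon^k$ is drawn. The standard argument replaces both by predictable points along every sample path, and each replacement costs a multiple of $\|\varepsilon^k\|^2$. These squares have heavier tails than the terms of (19), which are at most $Dw_k\|\varepsilon^k\|$ in absolute value.

We keep the terms linear in size. The dependence of $x^{k+1}$ on $\varepsilon^k$ then affects only a conditional mean, where a variance bound suffices. The table lists the resulting changes. Its description of [1] is based on Proposition 1 and Remarks 5–7 of that paper, not on its supplement.

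| Task | In [1] | Here |
|---|---|---|
| Supremum over $x$ | Auxiliary projected iteration, with its own lemma | Cauchy–Schwarz and a smoothed norm |
| Dependence of $x^{k+1}$ on $\varepsilon^k$ | Stepsize slack $\zeta>0$ | Nonexpansiveness of the proximal operator |
| Random sums to control | A martingale and a sum of squares | One scalar sum |
| Exponential moments | All $\varsigma\in\mathbb R$ | Only $\varsigma=1$ |

Our argument relies on the Euclidean setting of [1]. We make no claim about the Bregman settings of [2, 4].

# Supplemental Material

## S-1 TWO LEMMAS

**Lemma 1.** *For the parameters of Proposition 1, and with $N$ as in (19), every sample path satisfies*

$$G_K\le\frac1{2\beta_{K-1}}\Big(\frac{D^2}{\tau_{K-1}}+\frac{D_*^2}{\alpha_{K-1}}\Big)+\frac N{W_K}.$$

*Proof.* Fix $(x,y)\in\mathcal X\times\mathcal Y$. The claim does not involve $y^{K+1}$, so we redefine $y^{K+1}=y$. Write $a^k=x^{k+1}-x^k$ and $b^k=y^{k+1}-y^k$.

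*Averaging.* Let $Q(p,q)=S(p,y)-S(x,q)$. Obtain $Q_k$ from $Q$ by replacing $f(p)$ with its linearization $f_k(p)=f(\tilde x^k)+\langle\nabla f(\tilde x^k),p-\tilde x^k\rangle$. Then $Q_k$ is jointly convex, and

$$Q_k(p,q)\le Q(p,q)\le Q_k(p,q)+\tfrac L2\|p-\tilde x^k\|^2.$$

Apply the upper bound at the point (11), then convexity, then the lower bound. Since $\bar x^{k+1}-\tilde x^k=a^k/\beta_k$ and $W_{k+1}=\beta_kw_k$, we get

$$W_{k+1}Q(\bar x^{k+1},\bar y^{k+1})-W_kQ(\bar x^k,\bar y^k)\le w_kQ_k(x^{k+1},y^{k+1})+\frac{Lw_k}{2\beta_k}\|a^k\|^2. \tag{20}$$

The inequality $f\ge f_k$ and the optimality conditions of (9) and (8) give

$$\begin{aligned}
f_k(x^{k+1})-f(x)&\le\langle-\nabla f(\tilde x^k),\,x-x^{k+1}\rangle,\\
g(x^{k+1})-g(x)&\le\langle a^k/\tau_k+A^Ty^{k+1}+v^k,\,x-x^{k+1}\rangle,\\
h^*(y^{k+1})-h^*(y)&\le\langle b^k/\alpha_k-Az^k,\,y-y^{k+1}\rangle.
\end{aligned}$$

Summing these and adding $\langle Ax^{k+1},y\rangle-\langle Ax,y^{k+1}\rangle$ to both sides yields

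$$Q_k(x^{k+1},y^{k+1})\le\langle a^k/\tau_k+\varepsilon^k,\,x-x^{k+1}\rangle+\langle b^k/\alpha_k+A(x^{k+1}-z^k),\,y-y^{k+1}\rangle. \tag{21}$$

*Summation.* Suppose $0\le c_0\le\dots\le c_n$, and $u,u^0,\dots,u^{n+1}$ lie in a set of diameter $\Delta$. Then

$$\sum_{k=0}^nc_k\langle u^{k+1}-u^k,u-u^{k+1}\rangle\le\frac{c_n\Delta^2}2-\sum_{k=0}^n\frac{c_k}2\|u^{k+1}-u^k\|^2. \tag{22}$$

Indeed, with $r_k=\|u-u^k\|^2$, twice the inner product equals $r_k-r_{k+1}-\|u^{k+1}-u^k\|^2$. With $c_{-1}=0$, we also have $\sum_{k=0}^nc_k(r_k-r_{k+1})\le\sum_{k=0}^n(c_k-c_{k-1})r_k\le c_n\Delta^2$.

Apply (22) to the primal iterates with $n=K-1$ and $c_k=w_k/\tau_k$:

$$\sum\frac{w_k}{\tau_k}\langle a^k,x-x^{k+1}\rangle\le\frac{w_{K-1}D^2}{2\tau_{K-1}}-\sum\frac{w_k}{2\tau_k}\|a^k\|^2. \tag{23}$$

For the dual iterates take $n=K$, $c_k=w_k/\alpha_k$ for $k<K$, and $c_K=c_{K-1}$. The last inner product vanishes because $y^{K+1}=y$. Dropping the $\|b^0\|^2$ term and using $c_{k+1}\ge c_k$ gives

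$$\sum\frac{w_k}{\alpha_k}\langle b^k,y-y^{k+1}\rangle\le\frac{w_{K-1}D_*^2}{2\alpha_{K-1}}-\sum\frac{w_k}{2\alpha_k}\|b^{k+1}\|^2. \tag{24}$$

By (10), $w_k(x^{k+1}-z^k)=w_ka^k-w_{k-1}a^{k-1}$, where the last term is absent for $k=0$. Summation by parts leaves no boundary term, again because $y^{K+1}=y$. Hence

$$\begin{aligned}\sum w_k\langle A(x^{k+1}-z^k),y-y^{k+1}\rangle&=\sum w_k\langle Aa^k,b^{k+1}\rangle\\&\le\sum\frac{w_k}2\Big(B^2\alpha_k\|a^k\|^2+\frac{\|b^{k+1}\|^2}{\alpha_k}\Big).\end{aligned} \tag{25}$$

Now sum (20), using $W_0=0$, and insert (21) and (23)–(25). The terms $\|b^{k+1}\|^2$ cancel. The coefficient of $\|a^k\|^2$ is $\frac{w_k}2(L/\beta_k+B^2\alpha_k-1/\tau_k)$, which is nonpositive by (15). Thus

$$W_KQ(\bar x^K,\bar y^K)\le\frac{w_{K-1}}2\Big(\frac{D^2}{\tau_{K-1}}+\frac{D_*^2}{\alpha_{K-1}}\Big)+N.$$

Divide by $W_K=\beta_{K-1}w_{K-1}$ and take the supremum over $(x,y)$. ∎

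The second lemma is a standard scalar Chernoff bound, included for completeness.

**Lemma 2.** *Let $Y_k$ be $\mathcal F_{k+1}$-measurable. Suppose $\mathbb E_kY_k\le\mu_k$ and $\mathbb E_k\exp(Y_k^2/\nu_k^2)\le e^2$ for constants $\mu_k\ge0$ and $\nu_k>0$. Put $V=\sum\nu_k^2$. Then, with probability at least $1-\delta$,*

$$\sum Y_k\le\sum\mu_k+\sqrt{8V\log(1/\delta)}.$$

*Proof.* We have $e^t\le t+e^{t^2}$ for all real $t$, since $e^t\le1+t+t^2$ for $t\le1$ and $e^t\le e^{t^2}$ for $t\ge1$. Let $\lambda>0$.

- If $\lambda\nu_k\le1$, this inequality and Jensen's give $\mathbb E_ke^{\lambda Y_k}\le\lambda\mu_k+e^{2\lambda^2\nu_k^2}$.
- If $\lambda\nu_k>1$, then $\lambda Y_k\le\lambda^2\nu_k^2/2+Y_k^2/(2\nu_k^2)$ and Jensen's inequality give $\mathbb E_ke^{\lambda Y_k}\le e^{\lambda^2\nu_k^2/2+1}$.

In both cases $\mathbb E_ke^{\lambda Y_k}\le e^{\lambda\mu_k+2\lambda^2\nu_k^2}$. Successive conditioning and Markov's inequality yield $\Pr\{\sum(Y_k-\mu_k)>t\}\le e^{2\lambda^2V-\lambda t}$. Take $t=\sqrt{8V\log(1/\delta)}$ and $\lambda=t/(4V)$. ∎

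## S-2 PROOF OF PROPOSITION 1

By Lemma 1, it remains to bound $N$. If $\sigma D=0$, then $N=0$ almost surely, so assume $\sigma D>0$. Define

$$M^k=\sum_{i<k}w_i\varepsilon^i,\qquad \Phi_k=\sqrt{\|M^k\|^2+\sigma^2s^2},\qquad Y_k=D(\Phi_{k+1}-\Phi_k)+w_k\langle\varepsilon^k,x^0-x^{k+1}\rangle.$$

*The sum of the $Y_k$ controls $N$.* For every $x\in\mathcal X$, we have $\langle M^K,x-x^0\rangle\le D\Phi_K$. Since $\Phi_0=\sigma s$,

$$N\le\sigma Ds+\sum Y_k. \tag{26}$$

*Each $Y_k$ is at most linear in the noise.* The number $\Phi_k$ is the norm of $(M^k,\sigma s)\in\mathbb R^{d+1}$, so $|\Phi_{k+1}-\Phi_k|\le w_k\|\varepsilon^k\|$. Also $\|x^0-x^{k+1}\|\le D$. Therefore

$$|Y_k|\le2Dw_k\|\varepsilon^k\|. \tag{27}$$

*Each $Y_k$ has a small conditional mean.* By (A1) and (A2), $\mathbb E_k\Phi_{k+1}^2\le\Phi_k^2+\sigma^2w_k^2$. Jensen's inequality and $\Phi_k\ge\sigma s$ then give

$$\mathbb E_k\Phi_{k+1}-\Phi_k\le\frac{\sigma^2w_k^2}{2\Phi_k}\le\frac{\sigma w_k^2}{2s}.$$

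Let $\hat x$ be the result of step (9) with $\nabla f(\tilde x^k)$ in place of $v^k$. This point is $\mathcal F_k$-measurable. Proximal operators are nonexpansive, so $\|\hat x-x^{k+1}\|\le\tau_k\|\varepsilon^k\|$. By (A1) and (A2),

$$\mathbb E_k\langle\varepsilon^k,x^0-x^{k+1}\rangle=\mathbb E_k\langle\varepsilon^k,\hat x-x^{k+1}\rangle\le\tau_k\sigma^2.$$

Together these estimates give

$$\mathbb E_kY_k\le\mu_k:=\frac{\sigma Dw_k^2}{2s}+\sigma^2w_k\tau_k,\qquad \sum\mu_k=\frac{\sigma Ds}2+\sigma^2\sum w_k\tau_k. \tag{28}$$

Lemma 1, (26) and (28) prove $\mathbb E\,G_K\le R_K$. Under (A3′), inequality (27) lets us apply Lemma 2 with $\nu_k=2\sigma Dw_k$. Then $V=4\sigma^2D^2s^2$, and (17) follows. ∎

## S-3 PROOF OF THEOREM 1

For the parameters (12), $w_k=k+2$ and $W_k=k(k+3)/2$. Thus $\beta_0=1$ and $W_{k+1}=\beta_kw_k$, which gives (13). (It also holds at $k=0$, as written in [1], because the formula gives $\beta_{-1}=0$.) Both $w_k/\alpha_k$ and $w_k/\tau_k=4L+2\rho'Bw_k+\rho\sigma w_k^{3/2}$ increase, which gives (14). Finally, $(k+2)^2\le(k+1)(k+4)$ implies

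$$B^2\alpha_k+\frac L{\beta_k}\le\rho'B+\frac{2L}{k+2}\le\frac1{2\tau_k},$$

which is (15) with $\zeta=1/2$.

Put $\eta=\sigma/\sqrt{K+3}$. We use three elementary estimates:

$$(K+1)^3\le2K^2(K+3),\qquad s^2\le(K+1)W_K\le2KW_K,\qquad \sigma w_k\tau_k\le\frac{\sqrt{K+3}}\rho\quad(k<K).$$

They give, respectively,

$$\frac1{2\beta_{K-1}}\Big(\frac{D^2}{\tau_{K-1}}+\frac{D_*^2}{\alpha_{K-1}}\Big)\le C_K+\sqrt2\,\eta\rho D^2,\qquad \frac{\sigma s}{W_K}\le2\eta,\qquad \frac{\sigma^2\sum w_k\tau_k}{W_K}\le\frac{2\eta}\rho.$$

Hence $R_K\le C_K+\eta(\sqrt2\rho D^2+3D+2/\rho)$. Since $3D\le\frac32(\rho D^2+1/\rho)$, Proposition 1 proves (a).

Let $\ell=\sqrt{\log(2/\delta)}$, so that $\ell>4/5$ and $H_K(\delta)=C_K+\eta(16D\ell+32\ell/\rho)$. By (17), with probability at least $1-\delta$,

$$G_K\le C_K+\eta\Big(\sqrt2\rho D^2+3D+\frac2\rho+8\sqrt2\,D\ell\Big).$$

Part (b) follows from $3D+8\sqrt2D\ell\le16D\ell$ and $2\le32\ell$. If $\rho D\le3\ell$, then

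$$\sqrt2\rho D^2+8\sqrt2D\ell\le11\sqrt2D\ell\le16D\ell,\qquad 3D+\frac2\rho\le\frac{9\ell+2}\rho\le\frac{32\ell}\rho,$$

which proves (c). ∎

## S-4 PROOF OF PROPOSITION 2

Take $d=m=1$, $A=1$ and $h=0$, and let $g$ be the indicator function of $[0,1]$. Let $f(x)=\mathbb E[x^2/2+\xi x]$, where $\xi$ is uniform on $\{-1,1\}$, and use $v^k=\tilde x^k+\xi^k$ with independent samples. Then $L=B=\sigma=D=1$ and $\mathcal Y=\{0\}$. The noise has mean zero and absolute value one, so (A1), (A2) and (A3) hold.

Fix $K$, and run Algorithm 1 from $x^0=1$ and $y^0=0$ with the constants $\rho'=1$ and $\rho=8\sqrt K$. Step (9) projects $x^k-\tau_kv^k$ onto $[0,1]$, and $|v^k|\le2$. Thus

$$\sum|x^{k+1}-x^k|\le\frac2\rho\sum\frac1{\sqrt{k+2}}\le\frac{4\sqrt K}\rho=\frac12.$$

All of $x^0,\dots,x^K$ therefore lie in $[1/2,1]$, and $G_K=(\bar x^K)^2/2\ge1/8$ on every sample path. For $K=10^6$ and $\rho=8000$, however,

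$$H_K(1/2)\le8\cdot10^{-12}+4\cdot10^{-6}+0.016\cdot1.00025\cdot\sqrt{\log4}<0.02.\qquad∎$$
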